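# SHARED-BANK VARIANCE OF HIERARCHICAL SLICED-WASSERSTEIN BY ONE REFLECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical sliced-Wasserstein estimators on symmetric positive definite (SPD) matrices mix a bank of $k$ random directions into many dependent slices. The main theorem of Anonymous (2026) gives their variance and splits its between-bank part into an exact quadratic term and a bounded remainder. The original proof uses Schur's lemma and the irreducibility and inequivalence of the spaces of spherical harmonics. This note proves the full theorem without representation theory. A reflection shows that a bank direction and a mixed direction can be exchanged without changing their joint law with the radius. After this exchange, the required orthogonality follows in one line from the formula for the mean of a quadratic form. The same argument yields the accompanying population and gradient theorems.

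## 1 Introduction

Distributions of covariance matrices can be compared by taking matrix logarithms, projecting onto random directions, and averaging one-dimensional transport costs (Bonet et al., 2023). The SPDHSW estimator of Anonymous (2026) computes only $k$ projections, along a bank $A=(A_1,\dots,A_k)$, and forms $L$ slices from random linear combinations of them. Sharing the bank creates a variance floor $V_b$ that does not decrease with $L$.

Theorem 2 of that paper, which we take as its main theorem, describes this floor. If the directional cost is written as $h=\bar h+h_2+r$, with mean $\bar h$ and degree-two harmonic component $h_2$, then

$$V_b=\frac{\|h_2\|^2}{k}+V_{b,\ge4},\qquad 0\le V_{b,\ge4}\le\|r\|^2 .$$

The difficulty is to show that $h_2$ and $r$ remain uncorrelated after averaging over the mixing weights. For a mixed vector with length $R$ and direction $U$, the cross term is $\mathbb E[R^2h_2(A_i)r(U)]$. It is hard to evaluate because the arbitrary function $r$ is applied to the mixture. We exchange $A_i$ and $U$. The mixture then enters only through the quadratic form $h_2$, whose conditional mean is explicit.

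**Contributions.** **(i) An exchange lemma.** The triples $(R,A_i,U)$ and $(R,U,A_i)$ have the same law. The random rotation that proves this also shows that $R$ and $U$ are independent. **(ii) An elementary variance proof.** One application of the lemma replaces the representation-theoretic part of the original argument, with the same conclusions and no added hypotheses. **(iii) Population and gradient results.** Theorems 1 and 3 of Anonymous (2026) follow in a few lines each. No result of that paper is assumed.

## 2 Related Work

**Hierarchical slicing and the original proof.** Nguyen et al. (2023) introduced the mixing of bottleneck projections, and Bonet et al. (2023) introduced SPDSW. The three theorems below are due to Anonymous (2026) and keep their original numbers. The only earlier proof of Theorem 2 known to us is in Appendix B.6 of that paper. It treats conditional averaging as a bounded operator $T_k$ between two $L^2$ spaces and shows that $T_k$ intertwines two unitary representations of $O(m)$. It then applies Schur's lemma to $T_k^*T_k$, using that distinct harmonic degrees are inequivalent irreducible representations (Stein & Weiss, 1971). We remove all of these steps. We retain, and reprove, that paper's elementary ones: the total-variance calculation, the moments in Lemma 2, and the weighted bound on the remainder.

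**Variance of dependent directions.** Leluc et al. (2024) use spherical harmonics as control variates. Petrovic et al. (2026) compute the variance of orthogonal slicing from the eigenvalues of the Funk transform. Clément & Steinerberger (2026) treat randomly rotated designs through a harmonic expansion and the Funk–Hecke formula. That formula offers another route to the orthogonality needed here, but it already contains the fact that rotation averaging does not couple different degrees. Our proof uses neither the formula nor an expansion.

**Reflections and exchangeability.** Swapping two points by an isometry is the classical device known as Gelfand's trick (Gelfand, 1950). Meckes & Meckes (2007) use reflections to construct exchangeable pairs for normal approximation. Deriving orthogonality from conditional expectations that preserve polynomials is also standard (Diaconis et al., 2008), as is the independence of radius and direction under spherical symmetry (Fang et al., 1990). Our contribution is to apply the swap to one bank direction and the mixed direction, which reduces the cross term to a second-moment calculation.

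## 3 Background and Hierarchical Estimation

**Log-coordinates.** Identify the symmetric $d\times d$ matrices, under the Frobenius inner product, with $\mathbb R^m$, where $m=d(d+1)/2$. Let $\lambda$ be the uniform probability law on the unit sphere. We write $|\cdot|$ for Euclidean or Frobenius length, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\lambda)$.

Let $1\le p<\infty$, and let $\mathcal P_p$ be the set of probability laws on SPD matrices under which $|\log X|^p$ is integrable. For $\mu,\nu\in\mathcal P_p$ and $x\in\mathbb R^m$, set $t^x(X)=\operatorname{Tr}(x\log X)$ and

$$w_p(x)=W_p^p(t^x_\#\mu,t^x_\#\nu),\qquad \mathrm{SPDSW}_p^p(\mu,\nu)=\int w_p\,d\lambda. \tag{1}$$

Scaling gives $w_p(sx)=|s|^pw_p(x)$. Projection onto a unit vector is 1-Lipschitz, so $w_p$ is bounded on the sphere by $W_p^p(\log_\#\mu,\log_\#\nu)$.

**Mixed directions.** Fix $k,L\ge1$. Draw $A_1,\dots,A_k$ from $\lambda$ and $\psi^{(1)},\dots,\psi^{(L)}$ uniformly from the unit sphere of $\mathbb R^k$, all independently. Put

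$$B_\ell=\sum_{i=1}^k\psi^{(\ell)}_iA_i,\qquad R_\ell=|B_\ell|,\qquad U_\ell=B_\ell/R_\ell, \tag{2}$$

with the convention $U_\ell=A_1$ if $B_\ell=0$. We drop the index when $\ell=1$. Note that $R\le\sum_i|\psi_i|\le\sqrt k$. The estimator is $L^{-1}\sum_\ell w_p(B_\ell)$, and its expectation is denoted $\mathrm{SPDHSW}_{p,k}^p(\mu,\nu)$.

**The quadratic component.** The degree-two spherical harmonics are the functions $u\mapsto u^\top Cu$ with $C$ symmetric and traceless. Each has mean $\operatorname{Tr}C/m=0$. For $h\in L^2(\lambda)$, let $\bar h$ be its mean, $\sigma_h^2$ its variance, and $h_2$ its orthogonal projection onto this space. The remainder $r=h-\bar h-h_2$ satisfies

$$\langle h_2,1\rangle=\langle r,1\rangle=\langle h_2,r\rangle=0. \tag{3}$$

For an even function such as $w_2$, this $r$ is the sum of the harmonics of even degree at least four, as in Anonymous (2026). The proof uses only (3).

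## 4 Statistical Properties

### 4.1 Direction law and population identity

**Lemma 1 (Exchange).** *The direction $U$ has law $\lambda$ and is independent of $R$. For each $i$,*

$$(R,A_i,U)\overset d=(R,U,A_i). \tag{4}$$

A uniformly random orthogonal map leaves the law of the bank unchanged, and it absorbs the reflection that swaps $A_i$ and $U$ (Appendix A.1).

**Lemma 2 (Mixing moments).** *For every quadratic form $q$ on $\mathbb R^m$,*

$$\mathbb E[R^2q(U)\mid A]=\frac1k\sum_{i=1}^kq(A_i). \tag{5}$$

*In particular, $\mathbb E[R^2\mid A]=1$. Also $\mathbb ER^4=1+\varepsilon_k$, where $\varepsilon_k=2(k-1)/[m(k+2)]$.*

Both formulas come from expanding a square (Appendix A.2).

**Theorem 1 (Population identity).** *For $1\le p<\infty$, $k\ge1$, and $\mu,\nu\in\mathcal P_p$,*

$$\mathrm{SPDHSW}_{p,k}^p(\mu,\nu)=c_{d,k,p}\,\mathrm{SPDSW}_p^p(\mu,\nu),\qquad c_{d,k,p}=\mathbb ER^p\in(0,k^{p/2}]. \tag{6}$$

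*The constant equals one if $p=2$ or $k=1$. In all cases, $\mathrm{SPDHSW}_{p,k}$ is a metric on $\mathcal P_p$.*

*Proof sketch.* The two factors in $w_p(B)=R^pw_p(U)$ are independent. See Appendix A.3. □

### 4.2 Shared-bank variance

The next statement allows any square-integrable $h$. The choice $h=w_2$ gives $Y_\ell=w_2(B_\ell)$ and is exactly the original theorem.

**Theorem 2 (Shared-bank variance).** *For $h\in L^2(\lambda)$, let $Y_\ell=R_\ell^2h(U_\ell)$ and $\widehat D_{k,L}=L^{-1}\sum_\ell Y_\ell$. Put $V_b=\operatorname{Var}(\mathbb E[Y_1\mid A])$ and $V_w=\mathbb E\operatorname{Var}(Y_1\mid A)$. Then $\mathbb E\widehat D_{k,L}=\bar h$ and*

$$\begin{gathered}\operatorname{Cov}(Y_\ell,Y_{\ell'})=V_b\quad(\ell\ne\ell'),\qquad \operatorname{Var}(\widehat D_{k,L})=V_b+\frac{V_w}{L},\\ V_b+V_w=(1+\varepsilon_k)\sigma_h^2+\varepsilon_k\bar h^2.\end{gathered} \tag{7}$$

*Moreover, with $V_{b,\ge4}=\operatorname{Var}(\mathbb E[R^2r(U)\mid A])$,*

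$$V_b=\frac{\|h_2\|^2}{k}+V_{b,\ge4},\qquad 0\le V_{b,\ge4}\le\|r\|^2. \tag{8}$$

*Proof sketch.* The law of total variance gives (7). For (8), the exchange turns the cross term $\mathbb E[R^2h_2(A_i)r(U)]$ into $\mathbb E[R^2h_2(U)r(A_i)]$. By (5), this equals $\langle h_2,r\rangle/k=0$. Cauchy–Schwarz bounds the remainder. Appendix A.4 gives every step. □

### 4.3 From values to gradients

Let the source be an empirical measure with log-coordinates $S\in\mathbb R^{n\times m}$, and fix the target. Write $h_S$ for the resulting cost $w_2$.

**Theorem 3 (Gradient variance).** *Suppose that $g(u)=\nabla_Sh_S(u)$ exists for almost every $u$, that $g$ is square-integrable, and that $\nabla_S$ commutes with integration against $\lambda$. Let $G_\ell=R_\ell^2g(U_\ell)$, $\bar g=\int g\,d\lambda$, and*

$$\sigma_g^2=\int|g-\bar g|^2d\lambda,\qquad V_b^g=\mathbb E\big|\mathbb E[G_1\mid A]-\bar g\big|^2,\qquad V_w^g=\mathbb E\big|G_1-\mathbb E[G_1\mid A]\big|^2.$$

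*The gradient of the estimator is $\widehat g_{k,L}=L^{-1}\sum_\ell G_\ell$. It is unbiased for $\bar g=\nabla_S\mathrm{SPDSW}_2^2$, and*

$$\mathbb E|\widehat g_{k,L}-\bar g|^2=V_b^g+\frac{V_w^g}{L},\qquad V_b^g+V_w^g=(1+\varepsilon_k)\sigma_g^2+\varepsilon_k|\bar g|^2. \tag{9}$$

*Formula (8) holds for $V_b^g$, with each term summed over the coordinates of $g$.*

*Proof sketch.* Apply Theorem 2 to each coordinate. See Appendix A.5. □

## 5 Discussion and Conclusion

Identity (5) does two jobs in this proof. It computes the quadratic part of the variance floor, as in the original argument. After the exchange, it also shows that the cross term vanishes. The theorem therefore requires nothing about spherical harmonics beyond the definition of degree two.

The original argument also decorrelates the higher degrees from one another, which the theorem neither states nor needs. The remainder bound here is the original one, and we do not establish a decay rate in $k$ for it.

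## Reproducibility Statement

Appendix A contains complete proofs. No claim depends on data or numerical computation.

## A Proofs

### A.1 Proof of Lemma 1 (exchange)

Let $Q$ be a uniform (Haar) random orthogonal $m\times m$ matrix, independent of $(A,\psi)$. Thus $Qu\sim\lambda$ for each fixed unit vector $u$, and $QJ\overset d=Q$ for each fixed orthogonal $J$. Replacing every $A_j$ by $QA_j$ preserves the law of $(A,\psi)$, leaves $R$ unchanged, and sends $U$ to $QU$. Hence

$$(R,A_i,U)\overset d=(R,QA_i,QU),$$

and it suffices to prove the claims for the triple on the right.

Condition on $(A,\psi)$, which fixes $R$, $A_i$, and $U$. The conditional law of $QU$ is always $\lambda$, so $QU$ is uniform and independent of $R$. Let $J$ be the reflection in the hyperplane $(A_i-U)^\perp$, or the identity if $A_i=U$. Since $|A_i|=|U|$, it swaps these two vectors. Conditionally, therefore,

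$$(R,QA_i,QU)\overset d=(R,QJA_i,QJU)=(R,QU,QA_i).$$

Averaging over $(A,\psi)$ gives (4). □

### A.2 Proof of Lemma 2 (mixing moments)

For $q(x)=x^\top Cx$, we have $R^2q(U)=q(B)=\sum_{i,j}\psi_i\psi_jA_i^\top CA_j$. Since $\mathbb E\psi_i\psi_j=\delta_{ij}/k$, this gives (5). The choice $C=I$ gives $\mathbb E[R^2\mid A]=1$.

Next, $R^2-1=2\sum_{i<j}\psi_i\psi_jA_i^\top A_j$. The product of two distinct summands is odd in some coordinate of $\psi$, so it has mean zero. For $i\ne j$, the standard spherical moments are $\mathbb E(A_i^\top A_j)^2=1/m$ and $\mathbb E\psi_i^2\psi_j^2=1/[k(k+2)]$. Thus

$$\mathbb ER^4-1=\mathbb E(R^2-1)^2=4\binom k2\frac1{mk(k+2)}=\varepsilon_k.\qquad\square$$

### A.3 Proof of Theorem 1 (population identity)

Lemma 1 gives $\mathbb Ew_p(B)=\mathbb E[R^pw_p(U)]=\mathbb ER^p\int w_p\,d\lambda$. The claims about the constant follow from $\mathbb ER^2=1$, $R\le\sqrt k$, and $R=1$ when $k=1$.

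It remains to recall why $\mathrm{SPDSW}_p$ is a metric (Bonet et al., 2023). It is finite because $w_p$ is bounded on the sphere. It is a pseudometric by the metric axioms for $W_p$ and Minkowski's inequality. If it vanishes, the characteristic functions of $\log_\#\mu$ and $\log_\#\nu$ agree on almost every line through the origin. By continuity they agree everywhere, so $\mu=\nu$. □

### A.4 Proof of Theorem 2 (shared-bank variance)

All expectations below are finite, because $R$ is bounded and $U$ and each $A_i$ have law $\lambda$.

**Total variance.** Given $A$, the $Y_\ell$ are independent and identically distributed. The laws of total covariance and variance give the first line of (7), together with $V_b+V_w=\operatorname{Var}Y_1$. By the two lemmas,

$$\mathbb EY_1=\bar h,\qquad \mathbb EY_1^2=(1+\varepsilon_k)(\sigma_h^2+\bar h^2).$$

This proves unbiasedness and the second line of (7).

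**Quadratic term.** By Lemma 2,

$$\mathbb E[Y_1\mid A]-\bar h=H+Z,\qquad H=\frac1k\sum_{j=1}^kh_2(A_j),\qquad Z=\mathbb E[R^2r(U)\mid A].$$

The terms $h_2(A_j)$ are independent and centered, so $\mathbb EH=0$ and $\mathbb EH^2=\|h_2\|^2/k$. Since $H+Z$ is centered, so is $Z$, and $\mathbb EZ^2=V_{b,\ge4}$.

**Cross term.** For each $i$,

$$\mathbb E[h_2(A_i)Z]=\mathbb E[R^2h_2(A_i)r(U)]\overset{(4)}=\mathbb E[R^2h_2(U)r(A_i)]\overset{(5)}=\mathbb E[H\,r(A_i)]=\frac{\langle h_2,r\rangle}{k}\overset{(3)}=0.$$

In the fourth equality, the terms of $H$ with $j\ne i$ drop out because they are centered and independent of $A_i$. Averaging over $i$ gives $\mathbb E[HZ]=0$. Therefore

$$V_b=\mathbb E(H+Z)^2=\frac{\|h_2\|^2}{k}+V_{b,\ge4}.$$

**Remainder.** Conditional Cauchy–Schwarz gives

$$Z^2\le\mathbb E[R^2\mid A]\;\mathbb E[R^2r(U)^2\mid A]=\mathbb E[R^2r(U)^2\mid A].$$

Taking expectations and using Lemma 1 yields $0\le V_{b,\ge4}\le\mathbb ER^2\,\|r\|^2=\|r\|^2$. □

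### A.5 Proof of Theorem 3 (gradient variance)

The sampled vectors do not depend on $S$, and $h_S(B_\ell)=R_\ell^2h_S(U_\ell)$ with $U_\ell\sim\lambda$. Hence $\nabla_Sh_S(B_\ell)=G_\ell$ almost surely. The assumed interchange gives $\bar g=\nabla_S\mathrm{SPDSW}_2^2$. Each coordinate of $g$ lies in $L^2(\lambda)$, so Theorem 2 applies to it and gives unbiasedness. Summing (7) and (8) over the $nm$ coordinates gives (9) and the decomposition of $V_b^g$. □
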